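\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\blim}{\limsup\nolimits_{\partial}\,}

\title{Adaptive Gibbs samplers without a lower bound\\ on the selection probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\L}atuszy\'nski and Rosenthal proved that an adaptive random scan Gibbs
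sampler is ergodic if its adaptation diminishes, one fixed random scan is
uniformly ergodic, and all selection probabilities stay above a positive
constant. We replace the last assumption by two speed limits, which do not
involve the target and apply only as a selection probability tends to zero.
If $1/w$ is the smallest selection probability, the logarithms of the
probabilities should move by $o(1/w)$ per step, and $w$ itself by
$O(1/\log\log w)$. Counter-examples show that the first limit cannot be
relaxed to $O(1/w)$, and that the second cannot be relaxed by any iterated
logarithm. For samplers that merely have a spectral gap we prove a companion
theorem, and identify the critical constant in the second limit as $4\log 2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A random scan Gibbs sampler explores a distribution $\pi$ on a product space
by repeatedly picking a coordinate and redrawing it from its conditional law.
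Its efficiency depends on the probabilities $\alpha=(\alpha_1,\dots,\alpha_d)$
with which the coordinates are picked. Good values are seldom known in
advance, so an adaptive sampler revises them during the run. The resulting
process is not a Markov chain, and its convergence to $\pi$ has to be proved.

For a toy illustration, suppose that the coordinates are independent and that
the function of interest does not depend on $x_1$. Updates of $x_1$ then
contribute nothing to the estimate, and a rule which discovers this will push
$\alpha_1$ towards zero. More generally, a rule that learns the logarithms of
the probabilities has no reason to keep them in a fixed compact set. One would
like to know when such a sampler still has the right limit.

The basic convergence result is due to {\L}atuszy\'nski and Rosenthal
\cite[Theorem 4.1]{LR10}, and was published with Roberts in
\cite[Theorem 4.2]{LRR13}. It states that the adaptive sampler is ergodic if
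$|\alpha_n-\alpha_{n-1}|\to0$ in probability, some nonadaptive random scan is
uniformly ergodic, and every $\alpha_n$ belongs to
\begin{equation}\label{eq:floor}
\Y=\Big\{\alpha\in[\varepsilon,1]^d:\ \sum_i\alpha_i=1\Big\}
\end{equation}
for a fixed $\varepsilon>0$. Uniform ergodicity has since been weakened, under
regularity conditions on $\pi$ in \cite[Section 5]{LRR13}, and for a modified
algorithm by Chimisov, {\L}atuszy\'nski and Roberts \cite{CLR18}. Both papers
retain the floor \eqref{eq:floor}.

The general theory of adaptive MCMC says little about what should replace the
floor. The containment condition of Roberts and Rosenthal \cite{RR07} asks for
tight convergence times, and so typically fails when a selection probability
tends to zero. The same applies to sufficient conditions for containment, such
as those of \cite{Cho26}. The arguments of \cite{SV10,FMP11} do allow
ergodicity constants to deteriorate. However, if $1/w$ is the smallest
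selection probability, the minorisation in \cite{LR10} bounds the mixing time
only by a multiple of $w^m$, with $m$ depending on $\pi$. That route therefore
requires increments smaller than a target-dependent power of $1/w$.

We show that the floor can be dropped, with the other two hypotheses of
\cite{LR10} unchanged, provided that as $w\to\infty$ the one-step changes obey
\[
\text{change in }\log\alpha_i=o(1/w)\quad\text{for all }i,
\qquad\quad \text{change in }w=O(1/\log\log w).
\]
These conditions are empty under \eqref{eq:floor}. The first says that
$\alpha$ barely moves during one sweep, that is, during $w$ steps. The second
has a less obvious source. By lowering $w$ as time passes, a sampler can keep a
fixed future time the same number of sweeps ahead for more than $\log w$
sweeps. This is long enough to find a state in a set of probability about
$1/\log w$, and such a state may take nearly $\log\log w$ sweeps to forget. Our
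counter-examples carry out this strategy, and our theorems show that no
strategy does essentially better.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:counter}
describes the counter-examples. Section~\ref{sec:main} states the main theorem
and its companion for samplers with a spectral gap, and develops the analytic
tools. The two theorems are proved together in Section~\ref{sec:proof}, and the
counter-examples are verified in Section~\ref{sec:counterproof}.

\section{Preliminaries}\label{sec:prelim}

Let $\X=\X_1\times\dots\times\X_d$, $d\ge2$, be a product of standard Borel
spaces, and let $\pi$ be a probability measure on $\X$ other than a point mass.
In discrete examples we restrict $\X$ to the support of $\pi$. Let $P_i$ be the
kernel that redraws $x_i$ from $\pi(\cdot\,|x_{-i})$. Let $\Delta$ be the set
of probability vectors with strictly positive entries, and let $|\cdot|$ be the
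$\ell^1$ norm. The sampler \texttt{RSG($\alpha$)} has kernel
$P_\alpha=\sum_i\alpha_iP_i$. We write $P$ for the kernel with
$\alpha=(1/d,\dots,1/d)$, and $\Pi f=\pi(f)$. Iteration $n$ of the adaptive
sampler is as follows.

\begin{alg}[\texttt{AdapRSG}]~
\begin{enumerate}
\item Compute $\alpha_n\in\Delta$ from the history of the run.
\item Select coordinate $i$ with probability $\alpha_{n,i}$.
\item Draw $X_n\sim P_i(X_{n-1},\cdot)$.
\end{enumerate}
\end{alg}

The rule in step 1 may be randomised. Let $\F_{n-1}$ be the information
available once that step is complete, so that
\begin{equation}\label{eq:adapt}
\Pr(X_n\in\cdot\mid\F_{n-1})=P_{\alpha_n}(X_{n-1},\cdot).
\end{equation}
For starting values $x_0,\alpha_0$ put
\[
T(x_0,\alpha_0,n)=\sup_B|\Pr(X_n\in B)-\pi(B)|.
\]
As in \cite{LR10}, the sampler is \emph{ergodic} if this tends to zero for
$\pi$-almost every $x_0$ and every $\alpha_0$. Let $S(x_0,\alpha_0,n)$ be the
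mass of the part of the law of $X_n$ that is singular with respect to $\pi$.
Clearly $S\le T$.

To describe motion near the boundary of $\Delta$, define
\[
w(\alpha)=\max_i\frac1{\alpha_i},\qquad
\rho(\alpha,\alpha')=\max_i\Big|\log\frac{\alpha_i}{\alpha'_i}\Big|,
\]
and abbreviate $w_n=w(\alpha_n)$, $\bar w_n=\max\{w_{n-1},w_n\}$ and
$\rho_n=\rho(\alpha_n,\alpha_{n-1})$. For nonnegative $Z_n$, the upper limit
\emph{at the boundary} is
\[
\blim Z_n=\lim_{h\to\infty}\sup\{Z_n:\bar w_n\ge h\},\qquad\sup\emptyset=0 .
\]
Iterated logarithms are written $\ell_1(x)=\max\{1,\log x\}$ and
$\ell_{k+1}=\ell_1\circ\ell_k$. Thus $\ell_2(x)=\log\log x$ for large $x$.

The following inequalities between kernels are immediate:
\begin{equation}\label{eq:compare}
\frac{d}{w(\alpha)}\,P\le P_\alpha\le dP,\qquad
P_\alpha\le e^{\rho(\alpha,\alpha')}P_{\alpha'} .
\end{equation}
The Dirichlet form of $P_\alpha$ is
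\[
\Dir_\alpha(f,g)=\frac12\iint(f(x)-f(y))(g(x)-g(y))\,\pi(dx)P_\alpha(x,dy).
\]
The \emph{relaxation time} $\trel(\alpha)$ is the least constant such that
$\mathrm{Var}_\pi f\le\trel(\alpha)\Dir_\alpha(f,f)$ for all $f\in L^2(\pi)$.
If it is finite, \texttt{RSG($\alpha$)} has a \emph{spectral gap}. Let $1/\gamma$
be the relaxation time of $P$. By \eqref{eq:compare}, a spectral gap for one
$\alpha\in\Delta$ implies $\gamma>0$ and
\begin{equation}\label{eq:trel}
\trel(\alpha)\le w(\alpha)/(d\gamma)\qquad\text{for all }\alpha\in\Delta.
\end{equation}

We use $\|\cdot\|_p$ for the $L^p(\pi)$ norm of a function, of an operator, or
of the density of a signed measure. Each $P_i$ is an orthogonal projection in
$L^2(\pi)$. Hence $P_\alpha$ has spectrum in $[0,1]$, $\trel\ge1$, and
$\|P_\alpha^j-\Pi\|_2\le e^{-j/\trel(\alpha)}$. For an event $E$ let
\[
\mu^E_k=\Pr(E,\ X_k\in\cdot\,).
\]
By \eqref{eq:adapt} and \eqref{eq:compare},
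\begin{equation}\label{eq:crude}
\|\mu^E_{k+1}\|_q\le d\,\|\mu^E_k\|_q\qquad\text{for }E\in\F_k,\ 1\le q\le\infty.
\end{equation}

Finally, if \texttt{RSG($\beta$)} is uniformly ergodic for some
$\beta\in\Delta$, then there are $m\ge1$ and $s>0$ with
\begin{equation}\label{eq:minor}
P^m(x,\cdot)\ge s\pi(\cdot)\qquad\text{for every }x\in\X.
\end{equation}
This is contained in \cite[Lemma 4.15]{LRR13}, which rests on
\cite[Proposition 1]{RR98}. It implies $\|P^m-\Pi\|_2\le1-s$, and so $\gamma>0$.

\section{Counter-examples}\label{sec:counter}

Without the floor, diminishing adaptation and uniform ergodicity do not imply
ergodicity. Three targets show how much more has to be assumed.

\begin{example}\label{ex:cube}
Let $\pi$ be uniform on $\{0,1\}^3$.
\end{example}

\begin{example}\label{ex:routes}
Fix $k\ge3$. For integers $z\ge0$ define
\[
y_{k+1}(z)=z,\qquad
y_j(z)=\lfloor\log_2(1+y_{j+1}(z))\rfloor\quad(1\le j\le k),\qquad y_0(z)=0,
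\]
and let $l_j(z)=z-y_j(z)$. Let $\pi(l,z,j)\propto2^{-z}$ on the integer triples
with $z\ge0$, $0\le j\le k$ and $l\in\{l_j(z),l_{j+1}(z)\}$.
\end{example}

\begin{example}\label{ex:stairs}
Fix $0<\nu<1$. Let $\pi(i,j)\propto e^{-\nu(i+j)}$ on the integer pairs with
$i\ge0$ and $j\in\{i,i+1\}$. This is the staircase of \cite[Example 3.1]{LR10},
with geometric weights in place of polynomial ones.
\end{example}

\begin{prop}\label{prop:counter}
The kernel $P$ is uniformly ergodic in Examples \ref{ex:cube} and
\ref{ex:routes}, and has a spectral gap in Example~\ref{ex:stairs}. In each
case below there are $\alpha_0$ and an update rule such that
$T(x_0,\alpha_0,n)\not\to0$ for every $x_0$, although every trajectory satisfies
$|\alpha_n-\alpha_{n-1}|\to0$ and the stated bounds.
\begin{itemize}
\item[(i)] In Example~\ref{ex:cube}, for any given $c>0$,
\[
\limsup_n\bar w_n\rho_n\le c,\qquad |w_n-w_{n-1}|\,\ell_2(\bar w_n)\to0 .
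\]
\item[(ii)] In Example~\ref{ex:routes},
\[
\bar w_n\rho_n\to0,\qquad |w_n-w_{n-1}|\,\ell_2(\bar w_n)\le\ell_k(\bar w_n).
\]
\item[(iii)] In Example~\ref{ex:stairs}, for any given $\kappa>4\log2$ and all
sufficiently small $\nu$,
\[
\bar w_n\rho_n\to0,\qquad
\limsup_n|\trel(\alpha_n)-\trel(\alpha_{n-1})|\,\ell_2(\bar w_n)\le\kappa .
\]
\end{itemize}
\end{prop}

The proof is postponed to Section~\ref{sec:counterproof}.

\section{Ergodicity without a floor}\label{sec:main}

Our main result is the following.

\begin{thm}\label{thm:main}
Run \texttt{AdapRSG} from $x_0,\alpha_0$, with $\alpha_n\in\Delta$ for all $n$.
Assume that
\begin{itemize}
\item[(a)] $|\alpha_n-\alpha_{n-1}|\to0$ in probability;
\item[(b)] \texttt{RSG($\beta$)} is uniformly ergodic for some $\beta\in\Delta$;
\item[(c)] $\blim\bar w_n\rho_n=0$ almost surely;
\item[(d)] $\blim|w_n-w_{n-1}|\,\ell_2(\bar w_n)<\infty$ almost surely.
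\end{itemize}
Then
\begin{equation}\label{eq:conclusion}
T(x_0,\alpha_0,n)-S(x_0,\alpha_0,n)\to0 .
\end{equation}
Moreover, $T(x_0,\alpha_0,n)\to0$ in each of the following cases:
\begin{itemize}
\item[(1)] $\pi$ has a density with respect to a product of $\sigma$-finite
measures, and $x_0$ lies outside a $\pi$-null set that depends only on the
kernels $P_i$;
\item[(2)] $\alpha_n\in\Y$ for all $n$, and $x_0$ is arbitrary.
\end{itemize}
\end{thm}

If uniform ergodicity is weakened to a spectral gap, the constant in (d) starts
to matter. Recall that geometric ergodicity of a reversible chain implies a
spectral gap \cite{RR97}.

\begin{thm}\label{thm:gap}
Assume that \texttt{RSG($\beta$)} has a spectral gap for some $\beta\in\Delta$,
and that almost surely
\[
\bar w_n\rho_n\to0,\qquad
\limsup_n|\trel(\alpha_n)-\trel(\alpha_{n-1})|\,\ell_2(\bar w_n)<4\log2 .
\]
Then \eqref{eq:conclusion} holds, and $T(x_0,\alpha_0,n)\to0$ in case (1).
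\end{thm}

\begin{remark}
\begin{enumerate}
\item If $\alpha_n\in\Y$, then $\bar w_n\le1/\varepsilon$, and (c) and (d) hold
trivially. Case (2) is thus exactly the ergodicity assertion of
\cite[Theorem 4.1]{LR10}. That theorem also has a version uniform in the
starting values. No such version holds on $\Delta$, even without adaptation,
because $\alpha_0$ may be arbitrarily close to the boundary.

\item Case (1) covers all discrete targets and all targets with a Lebesgue
density. For these, \texttt{AdapRSG} is ergodic whenever (a)--(d) hold for all
starting values.

\item Since $|w_n-w_{n-1}|\le\bar w_n\rho_n$, both (c) and (d) follow from
$\blim\bar w_n\ell_2(\bar w_n)\rho_n<\infty$. For instance, a rule that changes
each $\log\alpha_{n,i}$ by $O(1/n)$ satisfies (a), (c) and (d) as long as
$\alpha_{n,i}\ge c\,\ell_2(n)/n$ for some $c>0$.

\item By Proposition~\ref{prop:counter}, the $0$ in (c) cannot be replaced by
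any positive number, boundedness in (d) cannot be replaced by growth like any
$\ell_k$, and $4\log2$ cannot be increased. We do not decide what happens at
$4\log2$ itself, or for unbounded growth in (d) slower than every $\ell_k$.

\item The theorems concern validity and not efficiency. For the cost of giving
up containment, see \cite{LR14}.
\end{enumerate}
\end{remark}

We need four lemmas. The first reduces both theorems to \eqref{eq:conclusion}.

\begin{lemma}\label{lem:singular}
We have $S(x_0,\alpha_0,n)\to0$ in cases (1) and (2) of Theorem~\ref{thm:main},
and in case (1) of Theorem~\ref{thm:gap}.
\end{lemma}

\begin{proof}
In case (2), the conditional law of $X_{n+m}$ given $\F_n$ dominates
$s(d\varepsilon)^m\pi$, by \eqref{eq:compare} and \eqref{eq:minor}. Absolutely
continuous mass stays absolutely continuous, by \eqref{eq:crude}. Hence $S$
decreases geometrically.

In case (1), let $\bigotimes_i\lambda_i$ be the reference measure. On a set
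$\X'$ of full $\pi$-measure, the density is positive and each
$\pi(\cdot\,|x_{-i})$ is absolutely continuous with respect to $\lambda_i$. By
invariance, for $\pi$-almost every $x_0$ all the countably many measures
$P_{i_1}\cdots P_{i_n}(x_0,\cdot)$, $n\ge0$, are carried by $\X'$. Induction
and Fubini's theorem show that under such a measure the coordinates in
$I=\{i_1,\dots,i_n\}$ have a joint density with respect to
$\bigotimes_{i\in I}\lambda_i$. If $I=\{1,\dots,d\}$, the measure is therefore
absolutely continuous with respect to $\pi$. It dominates the law of $X_n$
restricted to the event that $i_1,\dots,i_n$ were selected. So $S$ is at most
the probability that some coordinate has not been selected by time $n$.

Under either theorem, $w_n=o(n)$ almost surely, since
$|w_n-w_{n-1}|\le\bar w_n\rho_n$. Thus $\sum_n\alpha_{n,i}=\infty$, and by the
conditional Borel--Cantelli lemma every coordinate is eventually selected.
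\end{proof}

To treat the two theorems together, define a time scale $\tau$ and an exponent
$\theta^*$ by
\[
\begin{array}{lll}
\tau(\alpha)=w(\alpha)/(d\gamma), & \theta^*=\infty &
\text{for Theorem~\ref{thm:main}},\\[2pt]
\tau(\alpha)=\trel(\alpha), & \theta^*=4 & \text{for Theorem~\ref{thm:gap}}.
\end{array}
\]
In both cases $\tau\ge\trel\ge1$ and
$|\log\tau(\alpha)-\log\tau(\alpha')|\le\rho(\alpha,\alpha')$.

The next lemma measures how quickly a rare starting state is forgotten. For
$\theta^*=4$ we follow the differentiation argument that Cattiaux, Guillin and
Roberto \cite{CGR10} used for diffusions. The case $\theta^*=\infty$ needs a
different inequality.

\begin{lemma}\label{lem:decay}
For every $0<\theta<\theta^*$ there are $p\in(2,\infty)$ and $C<\infty$ such that
\[
\|P_\alpha^b-\Pi\|_p\le C\exp\Big(-\frac{\theta b}{p\,\tau(\alpha)}\Big)+2b^{-2/p}
\qquad\text{for all }\alpha\in\Delta,\ b\ge1 .
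\]
\end{lemma}

\begin{proof}
We first show that for all large $p$ there is $C'$, independent of $\alpha$,
such that every bounded $u\ge0$ satisfies
\begin{equation}\label{eq:FI}
p\,\tau(\alpha)\,\Dir_\alpha(u,u^{p-1})\ge\theta\|u\|_p^p-C'\|u\|_1^p .
\end{equation}
Suppose $\theta^*=4$. The Stroock--Varopoulos inequality
\[
(x-y)(x^{p-1}-y^{p-1})\ge4(p-1)p^{-2}(x^{p/2}-y^{p/2})^2,\qquad x,y\ge0,
\]
shows that the left side of \eqref{eq:FI} is at least
$4(1-1/p)(\|u\|_p^p-\|u\|_{p/2}^p)$. By the inequalities of H\"older and Young,
$\|u\|_{p/2}^p$ is at most an arbitrarily small multiple of $\|u\|_p^p$ plus a
multiple of $\|u\|_1^p$. This gives \eqref{eq:FI}.

Suppose $\theta^*=\infty$. Let $(Y_j)$ be a stationary chain with kernel $P$,
and put $U_j=u(Y_j)$. By \eqref{eq:compare}, $\gamma\le1$ and reversibility,
the left side of \eqref{eq:FI} is at least
\[
\mathcal D=p\,\E\big[(U_0-U_1)(U_0^{p-1}-U_1^{p-1});\ U_1\le U_0\big].
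\]
If $2\le y\le p$, then $p(1-e^{-y/p})(1-e^{-y(p-1)/p})\ge y/4$. Hence
\[
\E[U_{j-1}^p;\ U_j\le e^{-y/p}U_{j-1}]\le4\mathcal D/y .
\]
Given $A\ge2$, define $y_1=A$ and $y_j=A\exp(y_1+\dots+y_{j-1})$, and take
$p\ge y_1+\dots+y_m$. If $U_m\le U_0/e$, there is a first $j\le m$ with
$U_j\le e^{-y_j/p}U_{j-1}$. For this $j$ we have $U_0^p\le(y_j/A)U_{j-1}^p$.
Summing over $j$,
\[
\E[U_0^p;\ U_m\le U_0/e]\le4m\mathcal D/A .
\]
On the other hand, \eqref{eq:minor} and Markov's inequality give
$\Pr(U_m\le2\|u\|_1\mid Y_0)\ge s/2$. So the same expectation is at least
$\frac s2\big(\|u\|_p^p-(2e\|u\|_1)^p\big)$. Taking $A\ge8m\theta/s$ proves
\eqref{eq:FI}.

Now fix such a $p>\theta+2$. Let $f$ be bounded with $\pi(f)=0$, and put
$u_t=\exp(t\tau(\alpha)(P_\alpha-I))f$. Since
$\|u_t\|_1\le\|u_t\|_2\le e^{-t}\|f\|_p$,
\[
\frac{d}{dt}\|u_t\|_p^p
\le-p\,\tau(\alpha)\Dir_\alpha(|u_t|,|u_t|^{p-1})
\le-\theta\|u_t\|_p^p+C'e^{-pt}\|f\|_p^p .
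\]
Therefore $\|u_t\|_p^p\le(1+C')e^{-\theta t}\|f\|_p^p$. Finally,
$|x^b-e^{b(x-1)}|\le1/b$ on $[0,1]$. Thus $P_\alpha^b-e^{b(P_\alpha-I)}$ has
norm at most $1/b$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz--Thorin
theorem its norm on $L^p$ is at most $2b^{-2/p}$.
\end{proof}

The obvious Lipschitz constant of $\alpha\mapsto P_\alpha^j$ grows with $j$. We
need one that is uniform in $j$ and on all of $\Delta$. Numerical ranges were
used to study conditional expectations in \cite{DD99}, and the interpolation
step below is modelled on Stein's proof that symmetric Markov semigroups are
analytic \cite{St70}.

\begin{lemma}\label{lem:lip}
For $1<p<\infty$ there are $\eta_0,C>0$, depending only on $p$ and $d$, with the
following property. For every $a\in\Delta$, $j\ge0$ and bounded $f$ there is a
function $G$ with $\|G\|_p\le C\|f\|_p$ such that
\[
|P_\alpha^jf(x)-P_{\alpha'}^jf(x)|\le\rho(\alpha,\alpha')\,G(x)
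\]
for all $x$ and all $\alpha,\alpha'$ within $\rho$-distance $\eta_0$ of $a$.
\end{lemma}

\begin{proof}
For $z\in\mathbb C^d$ with all $|\operatorname{Im}z_i|\le1/3$, put
\[
c_i(z)=\frac{a_ie^{z_i}}{\sum_ka_ke^{z_k}},\qquad Q_z=\sum_ic_i(z)P_i .
\]
The $c_i$ are bounded and holomorphic, and they sum to one. Their arguments lie
in $[-2/3,2/3]$, so they belong to the convex cone
$\{c:|\operatorname{Im}c|\le\operatorname{Re}c\}$. For a unit vector $g$ in
complex $L^2(\pi)$, both numbers
\[
1\pm\langle Q_zg,g\rangle=\sum_ic_i(z)\,(1\pm\langle P_ig,g\rangle)
\]
belong to this cone, which forces $|\langle Q_zg,g\rangle|\le1$. Berger's power
inequality \cite{Pe66} states that all powers of an operator with numerical
radius at most $1$ have numerical radius at most $1$, and hence norm at most
$2$. So $\|Q_z^j\|_2\le2$.

Let $\omega=2\min\{1/p,1-1/p\}$, and suppose that all
$|\operatorname{Im}z_i|\le\omega/3$. Consider the bounded analytic family
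\[
\xi\mapsto Q^j_{\operatorname{Re}z+\mathrm i\,\xi\operatorname{Im}z/\omega},
\qquad0\le\operatorname{Re}\xi\le1 .
\]
On the left edge of the strip these are $\pi$-invariant Markov operators, so
they are contractions on $L^1$ and $L^\infty$. On the right edge their $L^2$
norm is at most $2$. Stein's interpolation theorem \cite{St56}, applied at
$\xi=\omega$, gives $\|Q_z^j\|_p\le2$.

For each $x$, the function $z\mapsto Q_z^jf(x)$ is a polynomial in the $c_i(z)$.
By Cauchy's formula, its Lipschitz constant on $\{\max_i|z_i|\le\omega/6\}$ is
at most a constant times the average of $|Q_z^jf(x)|$ over the torus
$|z_1|=\dots=|z_d|=\omega/3$. Call this bound $G(x)$. Minkowski's inequality
gives $\|G\|_p\le C\|f\|_p$. Since $P_\alpha=Q_z$ for $z_i=\log(\alpha_i/a_i)$,
we may take $\eta_0=\omega/6$.
\end{proof}

It follows that slowly moving selection probabilities can be frozen over a
block of any length, provided that their total movement is small.

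\begin{lemma}\label{lem:freeze}
Given $1<q<\infty$ and $\lambda>0$, every sufficiently small $\eta>0$ has the
following property. Let $a\in\Delta$, $b\ge1$ and $E\in\F_t$, with
$\|\mu^E_t\|_q<\infty$. Suppose that on $E$ we have $\rho(\alpha_t,a)\le\eta$,
and $\rho_k\le\eta/b$ for $t<k\le t+b$. Then
\[
\|\mu^E_{t+b}-\mu^E_tP_a^b\|_q\le\lambda\|\mu^E_t\|_q .
\]
\end{lemma}

\begin{proof}
Let $t\le n\le t+b$ and let $f$ be bounded. Telescoping the sequence
$P_{\alpha_k}^{n-k}f(X_k)$ and using \eqref{eq:adapt} gives
\begin{equation}\label{eq:telescope}
\E\big[f(X_n)-P_{\alpha_t}^{n-t}f(X_t);E\big]
=\sum_{k=t+1}^n\E\big[(P_{\alpha_k}^{n-k+1}-P_{\alpha_{k-1}}^{n-k+1})f(X_{k-1});E\big].
\end{equation}
Let $N=\max_{t\le k\le t+b}\|\mu^E_k\|_q$, which is finite by \eqref{eq:crude}.
Apply Lemma~\ref{lem:lip} with $p$ conjugate to $q$, assuming $2\eta\le\eta_0$.
Each summand has modulus at most $(\eta/b)CN\|f\|_p$, and replacing $\alpha_t$
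by $a$ on the left costs at most $\eta CN\|f\|_p$. By duality,
\[
\|\mu^E_n-\mu^E_tP_a^{n-t}\|_q\le2\eta CN .
\]
Hence $N\le\|\mu^E_t\|_q+2\eta CN$. If $4\eta C\le\min\{1,\lambda\}$, then
$N\le2\|\mu_t^E\|_q$ and the claim follows.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:gap}}\label{sec:proof}

We cut time into blocks of a fixed number of sweeps, and record the approximate
value of $\alpha$ at the start of each. For a terminal time $n$, we stop once
the remaining time is too short for $\tau$ to change by more than a constant
factor. Lemma~\ref{lem:density} shows that, given the record, the state then has
density at most about $\log\tau$, outside an event of small probability.
Lemma~\ref{lem:end} shows that enough blocks remain to forget such a density.

\subsection*{Constants and a reduction}

Write $\tau_n=\tau(\alpha_n)$ and $\bar\tau_n=\max\{\tau_{n-1},\tau_n\}$. We have
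$|\tau_n-\tau_{n-1}|\le\bar\tau_n\rho_n$, and \eqref{eq:trel} gives
$\bar\tau_n=O(\bar w_n)$ and $\ell_2(\bar\tau_n)\le\ell_2(\bar w_n)+O(1)$. So
the hypotheses of either theorem remain true with $\tau$ in place of $w$. Also,
$\rho_n\to0$ in probability. For Theorem~\ref{thm:main} this follows from (a),
(c) and $\rho_n\le\bar w_n|\alpha_n-\alpha_{n-1}|$.

Fix $\epsilon\in(0,1)$. Choose $0<\kappa<\theta^*\log2$ such that, with
probability greater than $1-\epsilon$, the relevant upper limit of
$|\tau_n-\tau_{n-1}|\,\ell_2(\bar\tau_n)$ is less than $\kappa$. Then make the
following choices in order.
\begin{enumerate}
\item Take $0<\theta<\theta_1<\theta^*$, $0<\zeta'<\zeta<1$ and $1<\chi<2$ with
\begin{equation}\label{eq:key}
\theta\log(1+\zeta')>\kappa\chi .
\end{equation}
Take $\chi_0,p_0>1$ with $\chi_0p_0<\chi$. Let $p,C$ be given by
Lemma~\ref{lem:decay} for $\theta_1$, and let $q,q_0$ be conjugate to $p,p_0$.
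Put $K=3^d$, $\lambda_0=1/(300K)$ and $c_0=(1-\zeta)/4$.

\item Take $L\ge2$, with $L\ge m$ for Theorem~\ref{thm:main}, so large that
$\lambda=e^{-\theta L/p}/K$ satisfies
\[
5K\lambda\le\epsilon,\qquad Ce^{-\theta_1L/p}\le\lambda/3,\qquad
2e^{-2L/q_0}\le\lambda_0/2 .
\]
Put $L'=7L/c_0$.

\item Take $\eta\le1/10$ so small that Lemma~\ref{lem:freeze} applies to both
$(q,\lambda/3)$ and $(q_0,\lambda_0/2)$, and
\begin{equation}\label{eq:eta}
e^{-\eta}-\zeta>2c_0,\qquad(1+\zeta')^{\exp(3\eta)}<1+\zeta e^{-2\eta}.
\end{equation}
Put $\delta=\eta/(2L')$.
\end{enumerate}
For Theorem~\ref{thm:main} take $h$ large, and for Theorem~\ref{thm:gap} take
$h=0$. Then for every large $n_0$, with probability at least $1-2\epsilon$, all
$k>n_0$ satisfy
\begin{equation}\label{eq:SL}
\bar\tau_k\ge h\quad\Longrightarrow\quad
\bar\tau_k\rho_k\le\delta\ \text{ and }\
|\tau_k-\tau_{k-1}|\le\kappa/\ell_2(\bar\tau_k).
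\end{equation}
Modify the rule so that, at the first $k>n_0$ at which \eqref{eq:SL} would fail,
it keeps $\alpha_{k-1}$ for ever. The modified sampler can be coupled to agree
with the original with probability at least $1-2\epsilon$. It still satisfies
\eqref{eq:adapt}, and still has $\rho_n\to0$ in probability.

Partition $\Delta$ into cells according to the vector
$(\lfloor\eta^{-1}\log\alpha_i\rfloor)_{i\le d}$, and fix one point in each
nonempty cell. The point chosen in the cell of $\alpha$ is its \emph{anchor}; it
is within $\rho$-distance $\eta$ of $\alpha$. Outside an event of probability
$S(x_0,\alpha_0,n_0)$, the sample space splits into countably many events of
$\F_{n_0}$, on each of which the anchor of $\alpha_{n_0}$ is constant and
$X_{n_0}$ has a bounded density. We shall prove that, conditionally on any one
of them,
\begin{equation}\label{eq:goal}
\limsup_n\ \sup_B|\Pr(X_n\in B)-\pi(B)|\le3\epsilon .
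\end{equation}
This gives $\limsup_nT(x_0,\alpha_0,n)\le S(x_0,\alpha_0,n_0)+5\epsilon$ for all
large $n_0$. As $\epsilon$ is arbitrary, $\limsup T\le\liminf S$, and together
with $S\le T$ this proves \eqref{eq:conclusion}.

We therefore condition on one such event and shift time so that $n_0=0$. From
now on \eqref{eq:SL} holds for all $k\ge1$, the initial anchor is deterministic,
and $X_0$ has a bounded density. Further constants may depend on everything
fixed so far, but not on $n$.

\subsection*{Blocks}

Suppose that the anchor of $\alpha_t$ equals $a$ on an event $E\in\F_t$, that
$\tau(a)>2h$, and that $L\tau(a)\le b\le L'\tau(a)$. By \eqref{eq:SL} and
induction, on $E$ we have
\begin{equation}\label{eq:within}
\tau_k\ge e^{-\eta}\tau(a)-\delta b\ge\tau(a)/2\qquad(t\le k\le t+b),
\end{equation}
and so $\rho_k\le2\delta/\tau(a)\le\eta/b$ for $t<k\le t+b$. In particular there
are at most $K$ possible anchors at time $t+b$, each within $\rho$-distance
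$2\eta$ of $a$. The Riesz--Thorin theorem gives
$\|P_a^b-\Pi\|_{q_0}\le2e^{-2L/q_0}$, and self-adjointness gives
$\|P_a^b-\Pi\|_q=\|P_a^b-\Pi\|_p$. Lemmas \ref{lem:decay} and \ref{lem:freeze}
now yield
\begin{align}
\|\mu^E_{t+b}-\Pr(E)\pi\|_{q_0}&\le\lambda_0\|\mu^E_t\|_{q_0},\label{eq:block0}\\
\|\mu^E_{t+b}-\Pr(E)\pi\|_{q}&\le\lambda\|\mu^E_t\|_{q}
\qquad\text{if also }2b^{-2/p}\le\lambda/3.\label{eq:block1}
\end{align}

Let $t_0=0$, let $a_j$ be the anchor of $\alpha_{t_j}$, and set
$b_j=\lceil L\tau(a_j)\rceil$ and $t_{j+1}=t_j+b_j$. Call block $j$ \emph{slow}
if $\tau(a_j)>2h$, and \emph{free} otherwise.

Free blocks occur only for Theorem~\ref{thm:main}. Their lengths are bounded and
at least $m$. By \eqref{eq:SL}, $\tau$ stays bounded during a free block, and
hence so does $w$. By \eqref{eq:compare} and \eqref{eq:minor} there is $s_1>0$
such that the law of $X_{t_{j+1}}$ given $\F_{t_j}$ dominates $s_1\pi$ whenever
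block $j$ is free. We apply Nummelin's splitting \cite{Nu78}. At the end of a
free block, toss a coin whose success probability is the density of $s_1\pi$
with respect to this conditional law, evaluated at $X_{t_{j+1}}$. Then
\begin{equation}\label{eq:coin}
\Pr(\text{success},\ X_{t_{j+1}}\in\cdot\mid\F_{t_j})=s_1\pi .
\end{equation}
Adding the coins to the filtration preserves \eqref{eq:adapt}.

We keep track of the unsuccessful free blocks with a counter. For an integer
$\Lambda\ge1$ to be chosen, let $J_0=0$ and
\[
J_{j+1}=\begin{cases}
\max\{J_j-1,0\}&\text{if block $j$ is slow},\\
J_j+\Lambda&\text{if block $j$ is free and its coin fails},\\
0&\text{if block $j$ is free and its coin succeeds}.
\end{cases}
\]
A \emph{record} $v$ of generation $j$ is a list of the anchors $a_0,\dots,a_j$
and of the outcomes of the coins of blocks $0,\dots,j-1$. It determines
$t_j,a_j,b_j,J_j$, which we denote by $t_v,a_v,b_v,J_v$. The event $E_v$ that it
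occurs belongs to $\F_{t_v}$. We keep only records of positive probability, and
put $\mu_v=\mu^{E_v}_{t_v}$. The extensions of $v$ to generation $j+1$ are its
\emph{children}. For $t_v\le n$ define
\[
W_n(v)=b_v\,g(n-t_v+b_v)\le1,\qquad g(x)=x^{-1}(1+\log x)^{-\chi_0}.
\]

\begin{lemma}\label{lem:weighted}
If $\Lambda$ is large enough, the sums
$\Sigma_n=\sum_{v:\,t_v\le n}W_n(v)e^{-J_v}\|\mu_v\|_{q_0}$ are bounded in $n$.
\end{lemma}

\begin{proof}
We claim that, for a constant $C_1$,
\begin{equation}\label{eq:children}
\sum_{v'}W_n(v')e^{-J_{v'}}\|\mu_{v'}\|_{q_0}
\le C_1W_n(v)\Pr(E_v)+\tfrac12W_n(v)e^{-J_v}\|\mu_v\|_{q_0},
\end{equation}
where $v'$ runs over the children of $v$ with $t_{v'}\le n$.

Suppose that $v$ starts a slow block. It has at most $K$ children, and each has
$1/2\le b_{v'}/b_v\le2$. Thus $n-t_v+b_v\le4(n-t_{v'}+b_{v'})$. Since
$g(x)\le23g(4x)$ for $x\ge1$, we get $W_n(v')\le46W_n(v)$. Also
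$e^{-J_{v'}}\le\min\{1,e^{1-J_v}\}$. Since $\mu_{v'}\le\mu^{E_v}_{t_v+b_v}$,
\eqref{eq:block0} gives
$\|\mu_{v'}\|_{q_0}\le\Pr(E_v)+\lambda_0\|\mu_v\|_{q_0}$. Now
\eqref{eq:children} follows from $46eK\lambda_0\le1/2$.

Suppose that $v$ starts a free block. The number of children and the ratios
$W_n(v')/W_n(v)$ and $\|\mu_{v'}\|_{q_0}/\|\mu_v\|_{q_0}$ are then bounded by a
constant $C_2$ independent of $\Lambda$; for the last ratio use
\eqref{eq:crude}. After a success, $\|\mu_{v'}\|_{q_0}\le\Pr(E_v)$ by
\eqref{eq:coin}. After a failure, $J_{v'}=J_v+\Lambda$. So \eqref{eq:children}
holds if $C_2^3e^{-\Lambda}\le1/2$.

The sum $\Sigma_n$ has finitely many terms, each finite. Summing
\eqref{eq:children} over $v$, and writing $\mu_0$ for the law of $X_0$, we obtain
\[
\tfrac12\Sigma_n\le\|\mu_0\|_{q_0}+C_1\,\E\sum_{j:\,t_j\le n}b_j\,g(n-t_j+b_j).
\]
A term with $t_{j+1}\le n$ is at most $\sum_{t_j\le k<t_{j+1}}g(n-k)$, and the
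one remaining term is at most $1$. The sum is therefore at most
$1+\sum_{r\ge1}g(r)$, which is finite because $\chi_0>1$.
\end{proof}

\subsection*{The stopping time}

Fix $\Lambda$ as in Lemma~\ref{lem:weighted}. Given $n$, let
\[
\sigma=\min\{j:\ n-t_j\le\zeta\,\tau(a_j)\,\ell_2(\tau(a_j))/\kappa\}.
\]
We take $n$ large enough that $\sigma\ge1$. For a large constant $H$, let
$\Omega_H=\{\tau(a_\sigma)\ge H\}$. This is the disjoint union of the events
$E_v$ over the set $\mathcal V$ of records that end at generation $\sigma$ with
$\tau(a_v)\ge H$. In this subsection $o(1)$ refers to $H\to\infty$, uniformly in
$n$ and $v\in\mathcal V$.

Take $v\in\mathcal V$, and write $\tau_*=\tau(a_v)$ and
$D=\kappa/\ell_2(\tau_*)$. If $H$ is large, the preceding block is slow. It has
length $O(\tau_*)$ and did not meet the stopping rule, so
\begin{equation}\label{eq:remaining}
(\zeta e^{-2\eta}-o(1))\,\tau_*/D\le n-t_v\le\zeta\tau_*/D .
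\end{equation}
On $E_v$ we have $e^{-\eta}\tau_*\le\tau_{t_v}\le e^\eta\tau_*$. Induction using
\eqref{eq:SL}, \eqref{eq:remaining} and \eqref{eq:eta} gives
\begin{equation}\label{eq:tube}
|\tau_{t_v+u}-\tau_{t_v}|\le(1+o(1))Du,\qquad\tau_{t_v+u}\ge2c_0\tau_*
\qquad(0\le u\le n-t_v).
\end{equation}
Consequently every anchor $a$ met between times $t_v$ and $n$ satisfies
\begin{equation}\label{eq:anchors}
c_0\tau_*\le\tau(a)\le3\tau_* .
\end{equation}
Define $R_v=(\log\tau_*)^\chi$ and $A_v=\{d\mu_v/d\pi>R_v\Pr(E_v)\}$.

\begin{lemma}\label{lem:density}
$\sum_{v\in\mathcal V}\mu_v(A_v)=o(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:remaining}, $W_n(v)$ is at least a constant times
$(\log\tau_*)^{-\chi_0}/\ell_2(\tau_*)$. Since $\pi(A_v)\le1/R_v$ and
$\chi/p_0>\chi_0$, H\"older's inequality gives
\[
\mu_v(A_v)\le R_v^{-1/p_0}\|\mu_v\|_{q_0}=o(1)\,W_n(v)\|\mu_v\|_{q_0}.
\]
By Lemma~\ref{lem:weighted}, the records with $J_v=0$ contribute $o(1)$. It
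remains to prove $\Pr(\Omega_H,\,J_\sigma>0)=o(1)$, which is needed only for
Theorem~\ref{thm:main}.

On this event let $i<\sigma$ be the last index with $J_i=0$. Block $i$ is free,
and all coins of blocks $i,\dots,\sigma-1$ fail. If $I$ of these blocks are
free, then $0<J_\sigma=\Lambda I-(\sigma-i-I)$. Hence
$I>(\sigma-i)/(1+\Lambda)$.

Since $\tau_{t_i}\le3h$, \eqref{eq:SL} gives
$\tau_{t_i+u}\le y+\kappa u/\ell_2(y)$ for all $y\ge3h$ and $u\ge0$. So there is
a deterministic nondecreasing function $\Gamma$, with $\Gamma(u)/u\to0$ as
$u\to\infty$, such that the anchor $a$ at time $t_i+u$ has
$\tau(a)\le\Gamma(u)$. A block starting at that time has length at most
$L\Gamma(u)+1$. Therefore the number of blocks needed to reach time $t_i+u$,
divided by $\log u$, tends to infinity with $u$, uniformly over trajectories.

Apply this with $u=t_\sigma-t_i$, and put $r=n-t_i$. We have
$H\le\tau(a_\sigma)\le\Gamma(u)$. For large $H$, this and \eqref{eq:remaining}
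give $H\le u\le r\le u^2$, and hence $I\ge2s_1^{-1}\log r$. For a fixed $r$,
\eqref{eq:coin} shows that the first $\lceil2s_1^{-1}\log r\rceil$ free blocks
starting at or after time $n-r$ all fail with probability at most $r^{-2}$. Thus
$\Pr(\Omega_H,\,J_\sigma>0)\le\sum_{r\ge H}r^{-2}$.
\end{proof}

\begin{lemma}\label{lem:end}
Let $H$ be large, let $v\in\mathcal V$, and let $E\in\F_{t_v}$ be contained in
$E_v\cap\{X_{t_v}\notin A_v\}$. Then
$\|\mu^E_n-\Pr(E)\pi\|_1\le\epsilon\,\Pr(E_v)$.
\end{lemma}

\begin{proof}
We first count the remaining blocks. By \eqref{eq:tube}, a block starting at
time $t_v+u\le n$ has length at most $Le^{3\eta}(\tau_*+Du)$. Each block thus
multiplies $1+Du/\tau_*$ by at most $\exp(LDe^{3\eta})$. After
\[
j_0=\lfloor\log(1+\zeta')/(LD)\rfloor
\]
blocks, this quantity is at most $(1+\zeta')^{\exp(3\eta)}$. By \eqref{eq:eta}
and \eqref{eq:remaining}, the time still left is at least a constant times
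$\tau_*/D$, which exceeds $7L\tau_*$ for large $H$. At that moment we cut all
the remaining time into blocks of lengths between $3L\tau_*$ and $7L\tau_*$, the
last one ending exactly at $n$. By \eqref{eq:anchors} and the choice of $L'$,
the bound \eqref{eq:block1} applies to every block of both kinds.

Split $E$ into pieces according to the successive anchors. Let the \emph{size}
of a piece $E'$ be $\|\mu^{E'}_t\|_q$, where $t$ is the start of its current
block. By \eqref{eq:block1}, a piece $E'$ of size $N$ splits after one block
into pieces of total size at most $K\Pr(E')+K\lambda N$. Since $K\lambda\le1/2$,
its pieces after $j$ blocks have total size at most
\begin{equation}\label{eq:iterate}
(K\lambda)^jN+2K\Pr(E').
\end{equation}
The measure $\mu^E_{t_v}$ has mass at most $\Pr(E_v)$ and density at most
$R_v\Pr(E_v)$. So $E$ has size at most $R_v^{1/p}\Pr(E_v)$. By \eqref{eq:key},
for large $H$,
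\[
p\log\big((K\lambda)^{j_0}R_v^{1/p}\big)
\le\theta L-\Big(\frac{\theta\log(1+\zeta')}{\kappa}-\chi\Big)\ell_2(\tau_*)\le0 .
\]
The total size after $j_0$ blocks is therefore at most $(1+2K)\Pr(E_v)$.

On each of these pieces the number of further blocks is fixed. Applying
\eqref{eq:iterate} to each, we find that the pieces at the start of the final
block have total size at most $(1+4K)\Pr(E_v)$. Apply \eqref{eq:block1} to the
final block and sum over the pieces. This gives
$\|\mu^E_n-\Pr(E)\pi\|_q\le\lambda(1+4K)\Pr(E_v)\le\epsilon\Pr(E_v)$.
\end{proof}

\subsection*{Completion of the proof}

Fix $H$ so large that Lemma~\ref{lem:end} holds and the sum in
Lemma~\ref{lem:density} is at most $\epsilon$. For a large constant $M$, let
$F=\{\tau_{n-M}\le2H\}$. We treat $F^c$ and $F$ separately.

For $v\in\mathcal V$ put $E'_v=E_v\cap\{X_{t_v}\notin A_v\}\cap F^c$. We check
that $E'_v\in\F_{t_v}$. This is clear if $t_v\ge n-M$. If $t_v<n-M$ and $M$ is
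large, \eqref{eq:remaining} forces $c_0\tau_*>H$, and then $E_v\subset F^c$ by
\eqref{eq:tube}. So Lemma~\ref{lem:end} applies to each $E'_v$.

On $\Omega_H^c$ we have $\tau(a_\sigma)<H$ and
$\tau(a_{\sigma-1})\le\max\{2h,e^{2\eta}H\}$. Hence $|n-t_\sigma|\le M$ if $M$
is large, and $\tau_{t_\sigma}\le e^\eta H$. On $\Omega_H^c\cap F^c$ it follows
that $\sum_{|k-n|\le M}\rho_k\ge\log2-\eta$. The probability of this tends to
zero as $n\to\infty$. The events $E'_v$ thus cover $F^c$ up to a probability
whose upper limit is at most $\epsilon$, and so
\begin{equation}\label{eq:offF}
\limsup_n\ \sup_B|\Pr(F^c,X_n\in B)-\Pr(F^c)\pi(B)|\le2\epsilon .
\end{equation}

On $F$ we freeze the last $M$ steps, as in \cite{RR07}. For $j\le M$ the map
$\alpha\mapsto P_\alpha^j(x,B)$ is $M$-Lipschitz for $|\cdot|$. By
\eqref{eq:telescope},
\[
\big|\Pr(F,X_n\in B)-\E[P^M_{\alpha_{n-M}}(X_{n-M},B);F]\big|
\le M\sum_{k=n-M+1}^n\E|\alpha_k-\alpha_{k-1}|\to0 .
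\]
Put $\Psi_B(x)=\sup\{|P_\alpha^M(x,B)-\pi(B)|:\tau(\alpha)\le2H\}$. In view of
\eqref{eq:offF}, \eqref{eq:goal} follows if, for large $M$,
\begin{equation}\label{eq:onF}
\E[\Psi_B(X_{n-M});F]\le\epsilon\qquad\text{for all }B\text{ and }n\ge M .
\end{equation}

For Theorem~\ref{thm:main}, $\tau(\alpha)\le2H$ implies
$P_\alpha^m(x,\cdot)\ge s(2\gamma H)^{-m}\pi$. So $\Psi_B\to0$ uniformly as
$M\to\infty$, and \eqref{eq:onF} holds.

For Theorem~\ref{thm:gap} all blocks are slow and $J\equiv0$. On $F$, the block
with $t_j\le n-M<t_{j+1}$ has $\tau(a_j)\le4H$, by \eqref{eq:within}. Its length
is thus bounded above, and its weight $W_{n-M}$ is bounded below, in terms of
$H$. By \eqref{eq:crude} and Lemma~\ref{lem:weighted},
$\|\mu^F_{n-M}\|_{q_0}$ is bounded independently of $n$ and $M$. Next, the set
$\{\tau\le2H\}$ contains an $M^{-2}$-net for $|\cdot|$ with $O(M^{2d})$ points.
Summing over this net and using $p_0<2$,
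\[
\|\Psi_B\|_{p_0}\le\|\Psi_B\|_2\le M^{-1}+O(M^{2d})\,e^{-M/(2H)} .
\]
H\"older's inequality gives \eqref{eq:onF} for large $M$.

This proves \eqref{eq:goal}, and hence \eqref{eq:conclusion}. The remaining
assertions of both theorems follow from Lemma~\ref{lem:singular}. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{sec:counterproof}

Each rule proceeds in stages $N=N_0,N_0+1,\dots$ of deterministic lengths, with
$N_0$ large. Asymptotic notation refers to $N\to\infty$.

\begin{proof}[Proof of (i)]
Uniform ergodicity is clear. Use selection probabilities
$(1/w,\ e^y/w,\ 1-(1+e^y)/w)$. Stage $N$ starts at time $n_N$ with
$(w,y)=(N,0)$. If $X_{n_N,2}=0$, raise $y$ by $c/N$ at each of the next $N$
steps; otherwise keep $y=0$ for those steps. Then move $(w,y)$ linearly to
$(N+1,0)$ in $N^2$ steps. The stated bounds hold.

The probability that coordinate $2$ is not selected in the first $N$ steps of
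the stage tends to $\exp(-(e^c-1)/c)$ if $X_{n_N,2}=0$, and to $e^{-1}$
otherwise. If $T(x_0,\alpha_0,n)\to0$, it follows that
\[
\Pr(X_{n_N+N,2}=1)\to\tfrac12+\tfrac14\big(e^{-1}-e^{-(e^c-1)/c}\big)>\tfrac12,
\]
which is a contradiction.
\end{proof}

For the other two parts, and for $w\ge d$, let $\alpha(w)$ give probability
$1/w$ to coordinate $1$ and share the rest equally. Then $w(\alpha(w))=w$ and
$\rho(\alpha(w),\alpha(w'))=|\log(w/w')|$. Given numbers $s_N\to\infty$ with
$s_N=O(N)$, call a finite deterministic sequence $(u_1,\dots,u_r)$ an
\emph{$N$-schedule} if all $u_i\ge\exp(e^N)$ and $\sum_i1/u_i\le s_N$. The next
lemma is the strategy described in the introduction.

\begin{lemma}\label{lem:wait}
Suppose that $\gamma>0$. Let $B$ and $A_N$ be sets with $\pi(B)>0$ and
$\pi(A_N)\ge e^{-N}$ for large $N$, such that
\begin{equation}\label{eq:trap}
P_{\alpha(u_1)}\cdots P_{\alpha(u_r)}(x,B)\to0
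\end{equation}
uniformly over $x\in A_N$ and $N$-schedules. Then there is a rule with
$\alpha_n=\alpha(w_n)$ such that $T(x_0,\alpha_0,n)\not\to0$ for every $x_0$,
and throughout stage $N$,
\[
|w_n-w_{n-1}|\le(\log2)/s_N,\qquad\ell_2(\bar w_n)=(1+o(1))N .
\]
In particular $\bar w_n\rho_n\to0$ and $|\alpha_n-\alpha_{n-1}|\to0$.
\end{lemma}

\begin{proof}
Put $D=(\log2)/s_N$ and $Q=\lceil Ne^N\rceil$. Stage $N$ begins by moving $w$
monotonically to $D4^Q$, in steps of size at most $D$, by a deterministic time.
In the first stage $w$ starts at this value. There follows a countdown of $4^Q$
steps, ending at a time $n_N$, in which $w_{n_N-r}=Dr$. Whenever $r=2^i$ with
$Q\le i<2Q$, we test whether the current state is in $A_N$. At the first
successful test, or at $r=2^Q$ if there is none, we reverse direction and raise
$w$ by $D$ at every step up to time $n_N$. During these $4^Q$ steps
$D2^Q\le w\le D4^Q$, and the stated bounds follow.

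Suppose that $T(x_0,\alpha_0,n)\to0$. The law at the start of the countdown is
then within $o(1)$ of $\pi$. Consider the inhomogeneous Markov chain that starts
from $\pi$ and follows the countdown to $r=2^Q$ without reversing. Let $Z$ be
its number of successful tests, so that $\E Z=Q\pi(A_N)\ge N$. Between
consecutive tests, the sum of $1/w$ is at least $1/(2D)$. By \eqref{eq:trel},
the transition operator between them has $L^2$ norm at most
$e^{-d\gamma/(2D)}\le1/2$ on functions of mean zero. Hence
$\mathrm{Var}\,Z\le3\E Z$ and $\Pr(Z=0)\le3/N$.

So the adaptive sampler has a successful test with probability tending to one.
If this happens with $r$ steps to go, the remaining values of $w$ form an
$N$-schedule, because $D2^Q\ge\exp(e^N)$ and
\[
\sum_{i=1}^r\frac1{D(r+i)}\le\frac{\log2}{D}=s_N .
\]
By \eqref{eq:trap}, $\Pr(X_{n_N}\in B)\to0$. This contradicts $\pi(B)>0$.
\end{proof}

Two facts hold under an $N$-schedule with probability $1-o(1)$. First,
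coordinate $1$ is selected at most $(1+o(1))s_N$ times, by Chebyshev's
inequality. Second, each such selection is immediately preceded by at least
$R=\lfloor\exp(e^N/2)\rfloor$ selections of other coordinates within the
schedule, since this fails with probability at most $(1+s_N)R\exp(-e^N)$. In
verifying \eqref{eq:trap} we condition on the times at which coordinate $1$ is
selected, and assume both facts. In both examples we take $B=\{x_1=0\}$.

\begin{proof}[Proof of (ii)]
From $(l,z,j)$, an update of coordinate $1$ leads to $(l_{j+1}(z),z,j)$ with
probability at least $1/2$. If $j<k$, an update of coordinate $3$ then leads to
$(l_{j+1}(z),z,j+1)$ with probability at least $1/(k+1)$. Repeating these moves
brings us to $(0,z,k)$. From there, an update of coordinate $2$ leads to
$(0,0,k)$ with probability $1/2$, and this includes the case $z=0$. Hence
$\inf_xP^{2k+2}(x,\{(0,0,k)\})>0$, and $P$ is uniformly ergodic.

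The function $y_k$ has increments $0$ or $1$, and never increases at two
consecutive integers. The same is then true of every $y_j$ with $j\le k$. So
each $l_j$, $j\le k$, takes every nonnegative integer value once or twice. For
$1\le l\le2N$, the fibre $\{x_1=l\}$ therefore has at most $4(k+1)$ states, all
with $z\le3N$ when $N$ is large.

This fibre is connected under updates of coordinates $2$ and $3$. Indeed, if
$l=l_i(z)$ with $1\le i\le k$, we can move to $(l,z,i-1)$, and then to
$(l,z',i-1)$ where $l_{i-1}(z')=l$. Repeating this leads to $(l,l,0)$. Each of
these moves, and holding at $(l,l,0)$, has probability $e^{-O(N)}$. Consequently
$R$ random updates of coordinates $2$ and $3$ bring the law within $N^{-2}$ of
$\pi(\cdot\,|x_1=l)$ in total variation. Until it leaves $[1,2N]$, the first
coordinate can thus be coupled, with error probability $o(1)$, to the chain that
draws exactly from $\pi(\cdot\,|x_1)$ before each update of coordinate $1$.

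Comparison with $(l,l,0)$ shows that $(l,z,j)$ has conditional probability at
most $2^{l-z}\le2^{-y_j(z)}$. From that state, coordinate $1$ moves by at most
$y_{j+1}(z)$. The product $2^{-y_j(z)}y_{j+1}(z)$ is at most $2$ for $j\ge1$,
and at most $y_1(3N)=O(\ell_k(N))$ for $j=0$. So the expected size of a jump
from any $l\in[1,2N]$ is $O(\ell_k(N))$.

Take $A_N=\{x_1=N\}$, whose probability is at least a constant times $2^{-N}$,
and take $s_N=N/\ell_{k-1}(N)$. The expected distance travelled up to the exit
from $[1,2N]$ is $O(s_N\ell_k(N))=o(N)$. By Markov's inequality an exit has
probability $o(1)$, so \eqref{eq:trap} holds. The rule of Lemma~\ref{lem:wait}
satisfies
\[
|w_n-w_{n-1}|\,\ell_2(\bar w_n)=O(\ell_{k-1}(N))=O(\ell_{k+1}(\bar w_n)),
\]
which is at most $\ell_k(\bar w_n)$ if $N_0$ is large.
\end{proof}

\begin{proof}[Proof of (iii)]
Put $u=1/(1+e^\nu)$ and $\vartheta=1-2u=\tanh(\nu/2)$. If coordinate $2$ and
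then coordinate $1$ are updated, $x_1$ moves up by one with probability $u^2$,
and down by one with probability $(1-u)^2$ unless it is zero. This is the simple
queueing chain. Away from zero its drift is $-\vartheta$, and its spectral gap
has the classical value $((1-u)-u)^2=\vartheta^2$.

Let $\pi(f)=0$. Since $P_2f$ is a function of $x_1$, the gap gives
$\vartheta\|P_2f\|_2\le\|(I-P_1)P_2f\|_2$. By the triangle inequality,
\[
\|f\|_2\le\vartheta^{-1}\|(I-P_1)f\|_2+(1+\vartheta^{-1})\|(I-P_2)f\|_2 .
\]
As $\Dir_\alpha(f,f)=\sum_i\alpha_i\|(I-P_i)f\|_2^2$, the Cauchy--Schwarz
inequality yields $\gamma>0$ and
\begin{equation}\label{eq:stairs}
\trel(\alpha(w))\le\vartheta^{-2}w+2(1+\vartheta^{-1})^2 .
\end{equation}

Take $A_N=\{x_1\ge\lfloor N/(2\nu)\rfloor\}$, so that $\pi(A_N)\ge e^{-N}$, and
take $s_N=(1-\nu)N/(2\nu\vartheta)$. By the strong law of large numbers, the
queueing chain started in $A_N$ reaches zero within $(1+o(1))s_N$ steps with
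probability $o(1)$. So \eqref{eq:trap} holds. For the rule of
Lemma~\ref{lem:wait}, \eqref{eq:compare} and \eqref{eq:stairs} give
\[
|\trel(\alpha_n)-\trel(\alpha_{n-1})|
\le(1+o(1))\,\vartheta^{-2}\bar w_n\rho_n
\le(1+o(1))\,\vartheta^{-2}(\log2)/s_N .
\]
Therefore
\[
\limsup_n|\trel(\alpha_n)-\trel(\alpha_{n-1})|\,\ell_2(\bar w_n)
\le\frac{2\nu\log2}{(1-\nu)\tanh(\nu/2)},
\]
and the right side tends to $4\log2$ as $\nu\to0$.
\end{proof}

\end{document}
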